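# Sharp Asymptotics of the Age-Energy Trade-off for Poisson Sources Sharing a Sleeping Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that keeps many sources synchronized can save energy by sleeping, at the expense of a larger age-of-synchronization (AoS). We study the least sum AoS that any causal policy can attain within a power budget. Updates are Poisson, service and wake-up times are exponential, and the server and the budget are fixed, with the budget strictly between the sleep and busy powers. We give an explicit quantity $\Psi$ that differs from the optimum by at most $\varepsilon\Psi+C_\varepsilon$, for every number of sources and all update rates. When the load is below the budget and the individual rates tend to zero, the optimum stays bounded and we find its exact limit. The limiting wake-up rule is a threshold on the total age of the pending updates plus a quadratic in their number. For $M$ identical sources, the optimum is of order $1$, $M$ or $M^2$ as the load is below, at or above the budget, and we determine all three leading constants. We also show that the N-policy and fixed-size buffers can each lose an arbitrarily large factor.

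## I. Introduction

Caches, news feeds and monitoring services hold copies of many sources that change at random times. Every refresh costs energy, and so does every restart of a sleeping server. An operator with a power budget therefore needs to know how fresh the copies can be kept, and how.

Freshness is often measured by age-of-information (AoI) [1]. When sources change rarely, age-of-synchronization (AoS) [2], [3] is more informative, because it grows only while a copy is out of date. Gong and Huang [4] raised the trade-off between AoS and energy for a multi-source server with a sleep mode. They evaluated three wake-up policies and three packet preemption strategies, and found numerically that the N-policy, which wakes after $N$ arrivals, is the best of the three wake-up policies.

In this paper, we ask for the optimal trade-off in their system. The optimization is over all causal rules for sleeping, waking, idling, scheduling and discarding packets.

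### A. Related Work

Specific sleep policies were analyzed for AoS in [4], [5] and for AoI in [6]. For AoS scheduling without a sleep mode, Tang *et al.* [7] derived a renewal lower bound, single-source thresholds and a Whittle index. Power constraints were considered in [8]. The policy in [9] is asymptotically optimal when the number of channels grows in proportion to the number of sources. These relaxations treat sources separately and do not capture a shared wake-up cost. Our Lemma 1 is a continuous-time form of the bound in [7] with its remainder retained.

In queueing theory, the N-policy is optimal for a removable server with linear holding cost [10], [11]. AoS differs in two ways: it charges the square of a delay, and updates of the same source merge. Delay-dependent penalties and thresholds on the current cost rate have been studied for systems that are cleared instantaneously [12], [13].

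We borrow three classical ideas. Lemma 2 is in the spirit of the decomposition of vacation queues [14]. Lemma 5 is a continuum version of Shapley's substitutes inequality for assignment problems [15]. Theorem 2 uses the monotone case of optimal stopping [16]. We prove the versions that we need.

### B. Main Results

The server and the budget are fixed throughout. The budget is expressed as the fraction $b\in(0,1)$ of time that the server could be busy if wake-ups were free.

- First, for arbitrary rates, we determine the optimal sum AoS up to a factor $1+o(1)$ whenever it is large (Theorem 1). The converse prices each sleep period by an explicitly solved transport problem. Its solution also gives the matching policy.
- Secondly, when the load is below $b$ and the individual rates tend to zero, we find the limit of the optimum and a wake-up rule that attains it (Theorem 2).
- Then, for identical sources, we obtain a phase transition at load $b$, with its full scaling window (Corollary 1). At that load the optimum grows linearly in $M$, although the renewal bound is zero.
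- Finally, we show that the N-policy and two of the preemption strategies of [4] are not within any constant factor of the optimum (Proposition 3).

We give no rate of convergence. If the optimum is bounded and a few sources carry much of the load, we determine it only up to an additive constant.

Section II describes the model, and Section III develops three tools. Section IV proves the two theorems. Section V gives examples and comparisons, and Section VI concludes.

## II. System Model

There are $M$ sources, one server and one receiver. Source $i$ generates updates as an independent Poisson process of rate $\lambda_i>0$. Write $\lambda=\sum_i\lambda_i$ and $\lambda_{\max}=\max_i\lambda_i$.

**Definition 1** ([2])**.** A source is *stale* if it has an update newer than the receiver's copy. Its AoS is the time since the earliest such update, and is zero if the source is not stale.

Let $A(t)$ be the sum AoS and $n(t)$ the number of stale sources.

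The server is busy, idle, asleep or waking up, with powers $P_{\rm B},P_{\rm I},P_{\rm S},P_{\rm W}$. We assume $P_{\rm S}<P_{\rm I}\le P_{\rm B}$ and $P_{\rm S}<P_{\rm W}$. A service ends at the next ring of a Poisson clock of rate $\mu=1$, which fixes the time unit. A wake-up cannot be interrupted, and ends at the next ring of an independent Poisson clock of rate $1/\theta$. Initially the server sleeps and no source is stale.

### A. Policies and Power Budget

A policy is any causal, possibly randomized, rule. It may store, discard or preempt packets. It may idle or fall asleep at any time, even while sources are stale.

Normalize power by $P\mapsto(P-P_{\rm S})/(P_{\rm B}-P_{\rm S})$. The busy power is then $1$, and the idle power and the mean energy of a wake-up are
$$c=\frac{P_{\rm I}-P_{\rm S}}{P_{\rm B}-P_{\rm S}},\qquad \kappa=\theta\,\frac{P_{\rm W}-P_{\rm S}}{P_{\rm B}-P_{\rm S}}.$$
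Let $\bar\Delta$ and $\mathcal E$ be the upper limits of the expected time averages of $A$ and of the normalized power. Fix $b\in(0,1)$, put $\bar b=1-b$, and define
$$\Delta^*=\inf\{\bar\Delta:\ \mathcal E\le b\}.\tag{1}$$
Constants may depend on $\theta,\kappa,c,b$. Unless stated otherwise, they do not depend on $M$ or the rates.

Time is *useful* when the server is sending the newest packet of a stale source. An *off period* lasts from falling asleep until the end of the next wake-up. All other time is *wasted*, and has power at least $c$. A *mixture* of policies selects one of them at random at time zero.

### B. Ticket Policies

Our policies store the newest packet of each source. They also simulate a *shadow* of each source, which sees the same updates but is synchronized instantly by a rule that ignores the server. Each stale period of a shadow produces one *ticket*, issued when that period ends or later.

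Tickets are served in order of issue. Serving a ticket means sending the newest packet of its source, whether or not the source is stale. The server sleeps when no ticket remains. Except in Section IV-B, it starts waking $w$ time units after the next ticket is issued.

Let $X_j$ be the time from the start of a shadow's stale period to its ticket, and let $Z_j$ be the ticket's sojourn time. In all our policies $X_j$ is bounded. Every update lies in a stale period of its shadow, and is delivered or superseded once the corresponding ticket has been served. Hence
$$\int_0^tA\le\tfrac12\sum_j(X_j+Z_j)^2,\tag{2}$$
where the sum is over the periods that start by time $t$.

## III. Analysis Framework

We use the following convention for a policy with $\bar\Delta<\infty$. There are arbitrarily large horizons $t$ with $\mathbb EA(t)\le\bar\Delta+1$, and we consider only these. A *job* is a stale period that starts in $[0,t]$. After $t$, we let the server wake at once and finish the remaining jobs, ignoring any discards. This changes the expected AoS area of the jobs and the expected energy by $O_t(1)$. This symbol denotes a term that is bounded in $t$, though it may depend on the instance and the policy.

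### A. Due Dates

For an energy price $p>0$, let $h_i$ be the positive root of $h^2/2+h/\lambda_i=p$. Put $r_i=1/(h_i+1/\lambda_i)=(2p+\lambda_i^{-2})^{-1/2}$ and
$$H(p)=\sum_ih_i,\qquad R(p)=\sum_ir_i,\qquad F(p)=\tfrac12\sum_ir_ih_i^2.\tag{3}$$
Then $H$ is concave, $H'=R$, $H=pR+F$ and $F'=-pR'=p\sum_ir_i^3$. Since $pr_i/h_i\in[\frac12,1]$, we have $pF'/F\in[\frac12,2]$. Thus, for $\rho\ge1$,
$$\sqrt\rho\,F(p)\le F(\rho p)\le\rho^2F(p),\qquad \frac{F(\rho p)-F(p)}{\rho p}\le R(p)-R(\rho p)\le\frac{F(\rho p)}p.\tag{4}$$

**Lemma 1.** *If job $j$ has length $W_j$ and source $i(j)$, then*
$$\mathbb E\sum_j\big(\tfrac12W_j^2+p\big)=H(p)\,t+\mathbb E\sum_j\tfrac12(W_j-h_{i(j)})^2+O_t(1).\tag{5}$$
*In particular, $\Delta^*\ge\Psi_0:=\sup_{p>0}\{H(p)-pb\}$.*

*Proof.* We have $\frac12W^2+p=\frac12(W-h_i)^2+h_i(W+1/\lambda_i)$. The expected number of jobs of source $i$ is $\lambda_i$ times its expected synchronized time in $[0,t]$. Summing $W_j+1/\lambda_i$ over its jobs therefore gives $t+O_t(1)$ in expectation, which proves (5). The last claim follows because a job has AoS area $\frac12W_j^2$, and the expected number of jobs equals the expected useful time. ∎

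We say that a job of source $i$ is *due* $h_i$ time units after it starts. By (5), a policy pays quadratically for finishing a job early or late.

### B. A Drift Inequality

**Lemma 2.** *Let $v_0=0$ and $0\le v_n\le\beta_n\le\binom{n+1}2+(\lambda-n\lambda_{\max})^+v_{n+1}$ for all $n\ge0$. Then*
$$\mathbb E\int_0^tA\ \ge\ \mathbb E\int_0^t(A+\beta_n)\mathbf 1\{\text{not useful}\}-O_t(1),\tag{6}$$
$$\mathbb E\int_0^tA\ \ge\ \mathbb E\int_0^t\tbinom{n+1}2-O_t(1).\tag{7}$$

*Proof.* Let $x_1\ge\dots\ge x_n$ be the ages of the stale sources, and put $V=\sum_{k\le n}(kx_k+v_k)$. Between events, $V$ grows at rate $\binom{n+1}2$. A new job adds $v_{n+1}$, and new jobs start at rate at least $(\lambda-n\lambda_{\max})^+$. Finishing the $k$th oldest job removes
$$kx_k+\sum_{l>k}x_l+v_n\le A+v_n,$$
with equality for $k=1$. The drift of $V$ is thus at least $\beta_n-(A+v_n)\mathbf 1\{\text{useful}\}$. Since $\mathbb EV(t)=O_t(1)$, Dynkin's formula gives (6). The same drift bound with $v_n=0$ and $\beta_n=\binom{n+1}2$ gives (7). ∎

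### C. Performance of Ticket Policies

Let $N(J)$ count the tickets issued in an interval $J$. Let $Z(t)$ be the age of the oldest pending ticket, or zero if there is none.

The *hold-off policy* with parameters $(p,w)$ synchronizes each shadow at its due date and issues the ticket at once. The shadows start in their stationary distributions.

**Lemma 3.** *Suppose that $\alpha<1$ and that, for all intervals $J$ and all $y\ge1$,*
$$\mathbb E\,y^{N(J)}\le\exp\{(y-1)(\alpha|J|+\sigma)\}.\tag{8}$$
*Let $\Delta_0$ be the long-run rate of $\sum_j\frac12X_j^2$. There are $C,\xi>0$, depending only on $\alpha$ and $\theta$, such that*
$$\Pr(Z(t)>x)\le Ce^{-\xi(x-w-2\sigma)},\qquad \sqrt{\bar\Delta}\le\sqrt{\Delta_0}+w+2\sigma+C.\tag{9}$$
*Under the hold-off policy, the tickets of any set of sources satisfy (8) with $\sigma=0$ and $\alpha$ equal to the sum of their $r_i$. Hence, if $R(p)\le(1+b)/2$, this policy has*
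$$\sqrt{\bar\Delta}\le\sqrt{F(p)}+w+C,\qquad \mathcal E\le R(p)+\kappa/w.\tag{10}$$

The proof is in Appendix A.

## IV. Age-Energy Analytical Results

### A. Arbitrary Sources Analysis

#### 1) The cost of sleeping

Consider a fluid of jobs with due dates $d\in\mathbb R$ and types $h\in[0,\infty]$, distributed as $\mathrm dd\,m(\mathrm dh)$. Here $m$ is a finitely supported measure of mass $b$. A job $(d,h)$ can be served at any time $s\ge d-h$, at cost $\frac12(s-d)^2$. Service has unit capacity, except in a *gap* $(0,D)$ where it is unavailable.

Put $L=D/\bar b$ and
$$S(x)=m((x,\infty]),\qquad Q(x)=\int_0^xS(y)\,\mathrm dy,\qquad Q_2(x)=\int_0^xyS(y)\,\mathrm dy.$$
For $a,d\ge0$, let $\ell(d)=\big(D-\bar bd-Q(\min\{d,a\})\big)^+$, and define
$$\varphi_m(D)=\min_{a\ge0}\left\{\int_0^a\Big(\frac{x^2}2+\frac{Q_2(x)}{\bar b}\Big)S(x)\,\mathrm dx+\frac12\int_0^\infty\ell(x)^2\,\mathrm dx-\frac{D^3}6\right\}.\tag{11}$$
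The derivative in $a$ is $S(a)[\bar ba^2+2Q_2(a)-\ell(a)^2]/(2\bar b)$, and the bracket is strictly increasing. We therefore take $a\in(0,L)$ to be the unique root of
$$\bar ba^2+2Q_2(a)=\ell(a)^2.\tag{12}$$

Put $t_0=Q(a)/\bar b$ and $\mathcal W=[-t_0,L-t_0)$. For $s\le0$, let $\eta(s)=\min\{x\ge0:Q(x)\ge\bar b(s+t_0)\}$. Let $e(d)=\sup\{s\le0:s+\eta(s)\le d\}$. The *appointment* of job $(d,h)$ is
$$s(d,h)=\begin{cases}\max\{e(d),\,d-h\},&d\le\min\{a,h\},\\ d+\ell(d),&\text{otherwise.}\end{cases}\tag{13}$$
Jobs of the first kind are served before the gap, and the others after it.

**Lemma 4.**

*(i) We have $s(d,h)\ge d-h$ and $|s(d,h)-d|\le L$, and $s(d,h)=d$ for $d\notin\mathcal W$. The appointments of the jobs with $d\in\mathcal W$ are distributed as Lebesgue measure on $\mathcal W\setminus(0,D)$. Their total cost is $\varphi_m(D)$.*

*(ii) There is a function $u\ge0$, infinite on $(0,D)$, zero outside $\mathcal W$ and $L$-Lipschitz on each side of the gap, such that*
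$$\psi(d,h):=\min_{s\ge d-h}\{\tfrac12(s-d)^2+u(s)\}$$
*is attained at $s(d,h)$. Moreover, $0\le\psi\le2L^2$, the function $\psi(d,h)+Ld$ is nondecreasing in $d$, and*
$$\varphi_m(D)=\iint\psi\,\mathrm dd\,\mathrm dm-\int_{\mathbb R\setminus(0,D)}u.\tag{14}$$

*(iii) $bD^3/(24\bar b)\le\varphi_m(D)\le bD^3/(6\bar b)$.*

The proof is in Appendix B. The next lemma shows that nearby gaps cannot reduce each other's cost.

**Lemma 5.** *Take finitely many disjoint gaps with lengths $D_k$ and union $\mathcal G$. Let $u_k,\psi_k$ be the corresponding translates of the functions in Lemma 4. Then*
$$\iint\max_k\psi_k\,\mathrm dd\,\mathrm dm-\int_{\mathbb R\setminus\mathcal G}\max_ku_k\ \ge\ \sum_k\varphi_m(D_k).$$

*Proof.* Let $\omega(d)$ be the sum of all the $u_k(d)$ except a largest one. It is finite because the gaps are disjoint. Serving at $s=d$ shows that $\psi_k(d,h)\le u_k(d)$. Comparing order statistics gives $\sum_k\psi_k\le\max_k\psi_k+\omega$. Also,
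$$\sum_k\int_{\{u_k<\infty\}}u_k=\int_{\mathbb R\setminus\mathcal G}\max_ku_k+\int\omega.$$
Now sum (14) over $k$, and use $\iint\omega\,\mathrm dd\,\mathrm dm=b\int\omega\le\int\omega$. ∎

#### 2) The optimal trade-off

Let $m_p$ put mass $br_i/R(p)$ at $h_i$ for each $i$. Define
$$G(p)=\bar b\min_{D>0}\frac{p\kappa+\varphi_{m_p}(D)}D,\qquad f(p)=H(p)-pb+G(p),\qquad \Psi=\max_{p>0}f(p).\tag{15}$$
By Lemma 4(iii), a minimizing $D$ is of order $p^{1/3}$, and
$$g\,p^{2/3}\le G(p)\le4^{1/3}g\,p^{2/3},\qquad g=\frac b8\Big(\frac{12\bar b\kappa}b\Big)^{2/3}.\tag{16}$$
The maximum in (15) exists, since $f$ is continuous, is positive for small $p$, and has limits $0$ and $-\infty$ at the two ends.

The *appointment policy* has parameters $p$ and $\delta\in(0,\bar b/10)$. Put $T=p^{1/3}$. Call source $i$ *slow* if $h_i\le T^{5/4}$, and *fast* otherwise. Take a minimizing $D$ in (15), and extend (13) from $\mathcal W$ by $s(d+L,h)=s(d,h)+L$. All appointments then lie in the *service windows* $[D,L]+L\mathbb Z$. The policy is as follows.

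- A slow shadow with due date $d$ is synchronized, and issues its ticket, at time $s(d,h_i)$.
- A fast shadow behaves as under the hold-off policy, but its ticket is postponed to the start of the next service window.
- The wake-up timer is $w=\delta L$.

Let $\Delta^\circ$ be the infimum in (1) over mixtures of hold-off and appointment policies. Because there is only one constraint, mixtures of two policies suffice.

**Theorem 1.** *Fix $\theta,\kappa,c$ and $b\in(0,1)$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every $M$ and all rates $\lambda_1,\dots,\lambda_M$,*
$$(1-\varepsilon)\Psi-C_\varepsilon\ \le\ \Delta^*\ \le\ \Delta^\circ\ \le\ (1+\varepsilon)\Psi+C_\varepsilon.$$

The main work concerns sequences of instances and prices with
$$p=T^3\to\infty,\qquad F(p)=O(T^2),\qquad R(p)\to b.\tag{17}$$
Along such a sequence, the identity $\lambda_i=h_i/(p-h_i^2/2)$ shows that, uniformly over the slow sources,
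$$\lambda_i\le2T^{-7/4},\qquad \lambda_i(h_i+L)=o(1),\qquad \lambda_i=(1+o(1))\,br_i/R(p).\tag{18}$$
The bound on $F$ gives
$$\sum_{\rm fast}r_i=O(T^{-1/2}),\qquad \sum_{\rm fast}r_ih_i=O(T^{3/4}).\tag{19}$$

#### 3) Converse

**Proposition 1.** *Under (17), policies with $\mathcal E\le b$ and $\bar\Delta=O(T^2)$ satisfy $\bar\Delta\ge f(p)-o(T^2)$.*

*Proof.* Measure time in units of $T$, so that the horizon is $t'=t/T$. Let $m$ be $m_p$ in these units. The number $\gamma=G(p)/(\bar bT^2)$ is bounded, and $\kappa+\varphi_m(D)\ge\gamma D$ for all $D$. Fix a constant $D_0$ with $bD_0^2\ge24\bar b\gamma$ along the sequence.

Fix a small $\varepsilon>0$. Round each $h_i/T$ up to a multiple of $\varepsilon$, or to $\infty$ if it exceeds $2D_0/\bar b$. This gives types $\hat h_i$ that take a bounded number of values, and a measure $\hat m$. Only $a\le L$ matters in (11), so $|\varphi_{\hat m}(D)-\varphi_m(D)|=O(\varepsilon)$ for $D\le2D_0$.

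Regard an off period of length at most $2D_0$ as one gap. Cut each longer off period into gaps with lengths in $[D_0,2D_0]$. Each of the latter gaps has $\varphi_{\hat m}(D_k)\ge\gamma D_k$, by Lemma 4(iii). For a short off period, the rounding error is an $O(\varepsilon)$ fraction of $\kappa$. Hence, on every sample path,
$$\kappa\cdot\#\{\text{off periods}\}+\sum_k\varphi_{\hat m}(D_k)\ge(1-O(\varepsilon))\,\gamma\,|\mathcal G|.\tag{20}$$

Construct $u_k,\psi_k$ for $\hat m$, and put $\psi=\max_k\psi_k$. Interpolate each $u_k$ linearly across its own gap, and let $\bar u$ be the maximum of the resulting functions. The interpolating slopes are at most $D_k/\bar b^2$ in absolute value. By Lemma 4(ii), both $\bar u$ and $\psi(\cdot,h)$ are bounded by a constant, and so is their variation on any unit interval.

Job $j$ has a due date $d_j$ and ends at a time $s_j\notin\mathcal G$ with $s_j\ge d_j-\hat h_{i(j)}$. Therefore
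$$\frac1T\sum_j\tfrac12(s_j-d_j)^2\ \ge\ \frac1T\sum_{j\ \rm slow}\psi(d_j,\hat h_{i(j)})-\frac1T\sum_j\bar u(s_j).\tag{21}$$
We replace the two sums on the right by integrals. The functions $\psi$ and $\bar u$ depend on the whole sample path, so we use estimates that are uniform over functions of bounded variation.

For the first sum, give a due date to every update of a slow source, whether or not it starts a job. Away from the ends of the horizon, the due dates of type $h$ form a Poisson process of rate $T(\hat m\{h\}+o(1))$, by (18) and (19). Divide its counting function by $T$. By Doob's inequality, on a unit interval the expected uniform distance from the line of slope $\hat m\{h\}$ is $o(1)$. Pathwise integration by parts then gives an expected error of $o(1)$ per unit interval.

An update fails to start a job only if its source is stale. By (7) and (18), the expected number of such updates of slow sources is at most
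$$2T^{-7/4}\,\mathbb E\int_0^tn=O(T^{-3/4})\,t$$
for large $t$. They contribute $o(1)\,t'$ to the normalized sum.

For the second sum, the number of completions divided by $T$, minus the useful time, is a martingale. Its variance over a unit interval is at most $1/T$. The same argument replaces this sum by the integral of $\bar u$ over the useful time, which is at most $\int_{\mathbb R\setminus\mathcal G}\max_ku_k$.

By Lemma 5, the left side of (21) thus has expectation at least
$$\mathbb E\sum_k\varphi_{\hat m}(D_k)-o(1)\,t'-O_t(1).$$
Multiply by $T^3=p$ and return to the original time unit. By (20), the remainder in (5) and the priced wake-up energy together cost at least $(1-O(\varepsilon))\gamma T^2$ per unit of off time, up to a total error $o(T^2)\,t+O_t(1)$. Wasted time costs at least $pc\ge\gamma T^2$ per unit. The long-run fraction of useful time is at most $b$. Consequently
$$\bar\Delta+pb\ge H(p)+(1-O(\varepsilon))\,\bar b\gamma T^2-o(T^2).$$
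Since $\bar b\gamma T^2=G(p)$ and $\varepsilon$ is arbitrary, the claim follows. ∎

#### 4) Achievability

**Proposition 2.** *Under (17), the appointment policy with fixed $\delta$ satisfies $\bar\Delta+p\mathcal E\le H(p)+G(p)+O(\delta)T^2+o(T^2)$.*

*Proof.* We bound the cost of the shadows, the queueing delay and the wake-up rate in turn.

*Shadows.* The shadows are regenerative, so $\Delta_0$ and the ticket rate $R_0$ exist as limits. Identity (5) applies to each shadow. The jobs of a slow shadow start at a subset of its updates. By (18) and Lemma 4(i), the remainder in (5) for the slow shadows therefore has rate at most $(1+o(1))\varphi_{m_p}(D)/L$.

Fast shadows have zero remainder. Postponing their tickets adds at most $\sum_{\rm fast}r_i(h_iL+L^2/2)=o(T^2)$, by (19). Thus
$$\Delta_0+pR_0\le H(p)+\varphi_{m_p}(D)/L+o(T^2).\tag{22}$$
Also $X_j\le h_{i(j)}+L$, so $\Delta_0=O(T^2)$.

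*Delay.* Give an appointment to every update of a slow source. These appointments form a Poisson process that contains the slow tickets. Its intensity is at most $1+o(1)$ in the service windows and zero elsewhere. The part of an interval $J$ inside the windows has length at most
$$\min\{|J|,\ b|J|+L\}\le(1-\delta\bar b)|J|+\delta L.$$
The fast tickets in $J$ come from due dates in an interval of length $|J|+L$, and are independent of the slow tickets. By Lemma 3 and (19), condition (8) eventually holds with $\alpha=1-\delta\bar b/2$ and $\sigma=2\delta L$. Hence
$$\bar\Delta\le\Delta_0+O(\delta)T^2+o(T^2).\tag{23}$$

*Wake-ups.* Consider a service window that starts after time $T^{5/4}+2L$. The following three events have probability $1-o(1)$, uniformly over such windows.

1. The queue is empty just before the window. Otherwise $Z\ge D/2$ at the midpoint of the preceding gap, which is unlikely by (9) and $\delta<\bar b/10$.
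2. For every $x\le bL$, at least $x-\delta L/3$ tickets are issued in the first $x$ time units of the window. Indeed, the Poisson process above has intensity at most $1+o(1)$ and total mean $(1-o(1))bL$ in the window. Each of its points fails to be a ticket with probability at most $\lambda_i(h_i+L)=o(1)$. Doob's and Markov's inequalities now apply.
3. For every $x\in[w,bL]$, the service clock rings at most $x-w+\delta L/3$ times between offsets $w$ and $x$.

On these events, no service occurs before offset $w=\delta L$. The queue then stays nonempty from its first ticket to the end of the window, so the window triggers one wake-up. On any sample path it triggers at most $1+1/\delta$. Hence $\mathcal E\le R_0+(1+o(1))\kappa/L$.

Combine this with (22), (23) and $G(p)=(p\kappa+\varphi_{m_p}(D))/L$. ∎

#### 5) Proof of Theorem 1

First, $\Delta^\circ$ is bounded whenever $\Psi$ is. Choose $p$ with $gp^{2/3}=\Psi+1$. Then $H(p)-pb\le-1$, so $R(p)\le b-1/p$ and $F(p)\le pb$. By (10), the hold-off policy with $w=\kappa p$ meets the budget with bounded AoS.

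It remains to show that every sequence of instances with $\Psi\to\infty$ has a subsequence on which $\Delta^*\ge(1-o(1))\Psi$ and $\Delta^\circ\le(1+o(1))\Psi$.

Let $p=T^3$ maximize $f$. Concavity gives $8H(p/8)-H(p)\ge7F(p/8)$. By (4) and (16),
$$7\Psi\ge8f(p/8)-f(p)\ge\tfrac7{64}F(p)+(2-4^{1/3})\,gT^2.\tag{24}$$
Pass to a subsequence on which $F(p)/T^2$ either tends to infinity or is bounded.

**Case 1: $F(p)/T^2\to\infty$.** Then $G(p)=o(\Psi)$ by (24), so $\Psi_0\sim\Psi$. Let $p_0$ attain $\Psi_0$, so that $R(p_0)=b$ and $F(p_0)=\Psi_0$. From $G(p_0)\le\Psi-\Psi_0$ we get $p_0^{2/3}=o(\Psi_0)$.

Fix $\rho>1$. Use the hold-off policy with price $\rho p_0$ and $w=\kappa/(b-R(\rho p_0))$. By (4), $w=O(p_0/\Psi_0)=o(\sqrt{\Psi_0})$. By (10), this policy meets the budget and has $\bar\Delta\le(\rho^2+o(1))\Psi_0$. Letting $\rho\downarrow1$ and using Lemma 1 completes this case.

**Case 2: $F(p)=O(T^2)$.** Comparing $f(p)$ with $f(2p)$ and $f(p/2)$ gives
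$$R(2p)\le b+G(p)/p,\qquad R(p/2)\ge b-2G(p)/p.$$
By (4), $R(\rho p)=b+O(1/T)$ for each fixed $\rho>0$. Hence $\Psi=F(p)+p(R(p)-b)+G(p)=O(T^2)$. With (24), this shows that $\Psi=\Theta(T^2)$ and that (17) holds. Proposition 1 gives $\Delta^*\ge(1-o(1))\Psi$.

The optimum over mixtures of our policies is a finite, convex and nonincreasing function of the allowed power on $(0,\infty)$. So there is a multiplier $p^*\ge0$ such that every hold-off or appointment policy satisfies
$$\Delta^\circ\le\bar\Delta+p^*(\mathcal E-b).\tag{25}$$
We show that $p^*=\Theta(p)$ by testing two hold-off policies.

- Take price $\rho p$ and $w=\rho T$, with $\rho$ a small constant. By (4) and (10), $\bar\Delta\le\Psi/2$ and $\mathcal E\le b+O(1/T)$. Since $\Delta^\circ\ge(1-o(1))\Psi$, inequality (25) forces $p^*=\Omega(T^3)$.
- Take a constant $\rho$ so large that $G(\rho p)\ge2\Psi$. Then $\rho p\,(R(\rho p)-b)\le f(\rho p)-G(\rho p)\le-\Psi$. With price $\rho p$ and $w=2\kappa/(b-R(\rho p))=O(T)$, we have $\bar\Delta=O(T^2)$ and $\mathcal E\le b-\Omega(1/T)$. Now (25) forces $p^*=O(T^3)$.

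Thus (17) also holds for $p^*$. Proposition 2 at price $p^*$ and (25) give
$$\Delta^\circ\le f(p^*)+O(\delta)T^2+o(T^2)\le(1+O(\delta)+o(1))\Psi.$$
Letting $\delta\downarrow0$ completes the proof. ∎

### B. Subcritical Load Analysis

If $\lambda$ stays below $b$ by a fixed margin, then $\Psi$ is bounded, and Theorem 1 says only that $\Delta^*$ is bounded. We now find its limit when the individual rates tend to zero.

Let every update issue a ticket at once. Write $\hat n$ for the number of pending tickets and $\hat A$ for the sum of their ages. The *$z$-threshold policy* sleeps when no ticket remains, and starts waking as soon as
$$Y:=\hat A+\frac{\hat n(\hat n+1+2\theta)}{2(1-\lambda)}+\frac{\lambda\hat n}{(1-\lambda)^2}\ \ge\ z.\tag{26}$$
The *always-on policy* idles instead of sleeping. Define
$$q_n=\sum_{k\ge0}\lambda^k\binom{n+k+1}2=\frac{n(n+1)}{2(1-\lambda)}+\frac{\lambda n}{(1-\lambda)^2}+\frac\lambda{(1-\lambda)^3}.$$

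Let tickets accumulate from an empty queue without service, and put $I=\hat A+q_{\hat n}$. Let $\tau_z$ be the first time at which $Y\ge z$, and let $\Theta$ be an independent wake-up time. Put
$$L_z=\mathbb E\tau_z+\theta,\qquad C_z=\mathbb E\int_0^{\tau_z+\Theta}I.$$
Consider the following pairs of power and AoS:
$$\Big(\lambda+(1-\lambda)\frac\kappa{L_z},\ (1-\lambda)\frac{C_z}{L_z}\Big)\ \ (z\ge0),\qquad \big(\lambda+(1-\lambda)c,\ (1-\lambda)q_0\big).\tag{27}$$
Let $\Gamma(\lambda)$ be the infimum of the second coordinate over the convex combinations of these pairs whose first coordinate is at most $b$.

**Theorem 2.** *For all $M$ and all rates with $\lambda<b$, mixtures of threshold and always-on policies give $\Delta^*\le\Gamma(\lambda)$. Conversely, $\Gamma(\lambda)-\Delta^*\to0$ as $\lambda_{\max}\to0$, uniformly for $\lambda$ in any compact subset of $(0,b)$.*

*Proof.* **Achievability.** The tickets form an M/M/1 queue with vacations, and $A\le\hat A$. Apply the function $V$ of Lemma 2 to the tickets, with $v_n=q_n$ for $n\ge1$. Since $q_n=\binom{n+1}2+\lambda q_{n+1}$ and the oldest ticket is served, the drift is exactly $q_{\hat n}-(\hat A+q_{\hat n})\mathbf 1\{\text{busy}\}$.

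A regeneration cycle starts and ends with $V=0$, and its length has exponential tails. Over one cycle, therefore,
$$\mathbb E\int\hat A=\mathbb E\int(\hat A+q_{\hat n})\mathbf 1\{\text{not busy}\}.\tag{28}$$
The server is busy a fraction $\lambda$ of the time, so the power and the average of $\hat A$ are given by (27).

**Optimal stopping.** The formula for $q_n$ shows that the conditional mean of $I(s+\Theta)$, given the history up to $s$, is $Y(s)+y_0$ for a constant $y_0$. For any number $\gamma$ and any integrable stopping time $\tau$,
$$\mathbb E\int_0^{\tau+\Theta}(I-\gamma)=\mathbb E\int_0^\Theta(I-\gamma)+\mathbb E\int_0^\tau(Y+y_0-\gamma)\ \ge\ C_z-\gamma L_z,\tag{29}$$
where $z=(\gamma-y_0)^+$. The inequality holds because $Y$ is nondecreasing.

**Converse.** Take a supporting line, of slope $-p\le0$, to the convex function of the budget that defines $\Gamma$. Define $\gamma\ge0$ by $(1-\lambda)\gamma=\Gamma+p(b-\lambda)$. Applying the line to the pairs (27) gives
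$$C_z+p\kappa\ge\gamma L_z\quad(z\ge0),\qquad q_0+pc\ge\gamma.\tag{30}$$
Testing a large fixed $z$ shows that $\Gamma$, $p$ and $\gamma$ are bounded on the compact set. All estimates below are uniform on that set. Consider a policy with $\mathcal E\le b$ and $\bar\Delta\le\Gamma+1$, and fix $\varepsilon>0$.

Let $\zeta$ be the first time at which $I\ge\gamma$. It occurs at most $\gamma$ after the first update. We can therefore choose a constant $B\ge\max\{\gamma,q_0\}$ with $\mathbb E\int_0^{\zeta+\Theta}(I-B)^+\le\varepsilon$. The function $\min\{I,B\}-\gamma$ is nonnegative after $\zeta$. Applying (29) and (30) to $\min\{\tau,\zeta\}$ thus gives, for every $\tau$,
$$\mathbb E\int_0^{\tau+\Theta}(\min\{I,B\}-\gamma)+p\kappa\ge-\varepsilon.\tag{31}$$

In the actual system, put $\tilde I=\min\{A+q_n,B\}$, and choose $K$ with $q_K\ge B$. In an off period, compute $I$ from the updates of that period alone. If the first $K$ of them come from distinct sources, then $\tilde I\ge\min\{I,B\}$ throughout the period.

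The opposite event has probability at most $K^2\lambda_{\max}/\lambda$. On it, the inequality can fail only during the $B$ time units after the first update, so the loss in the integral is at most $B^2$. For small $\lambda_{\max}$, inequality (31) therefore holds for $\tilde I$ in each off period, conditionally on the past, with $2\varepsilon$ in place of $\varepsilon$. During wasted time, $\tilde I+pc\ge\gamma$ by (30).

Next put $n_0=\lfloor\lambda_{\max}^{-1/2}\rfloor$ and $\lambda'=\lambda-n_0\lambda_{\max}$. Apply Lemma 2 with
$$v_n=\sum_{k=0}^{n_0-n}(\lambda')^k\binom{n+k+1}2\quad(n\ge1),\qquad \beta_n=\binom{n+1}2+\lambda'v_{n+1},$$
where an empty sum is zero. For each fixed $n$ we have $\beta_n-q_n\to0$, and always $\beta_n\ge\binom{n+1}2$. Hence $A+\beta_n\ge\tilde I-\varepsilon$ in every state once $\lambda_{\max}$ is small.

Let $U$ be a limit point of the expected fraction of useful time. It equals the rate of jobs, so (7) gives $\lambda-\lambda_{\max}\sqrt{2\bar\Delta}\le U\le\lambda$. Off periods occur at rate at most $1/\theta$. Summing the bounds above in (6) yields
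$$\bar\Delta+p(b-U)\ge\gamma(1-U)-\varepsilon(1+2/\theta).$$
Thus $\bar\Delta\ge\Gamma-\varepsilon(1+2/\theta)-o(1)$, and $\varepsilon$ is arbitrary. ∎

The two theorems together determine $\Delta^*$ up to a factor $1+o(1)$ along every sequence with $\lambda_{\max}/\lambda\to0$ and $\lambda$ bounded away from zero. Theorem 2 covers subsequences on which $\lambda$ has a limit below $b$. If instead $\liminf\lambda\ge b$, the bound $H(p)\ge p\lambda/(1+\lambda_{\max}\sqrt p)$ gives $\liminf\Psi\ge gp^{2/3}$ for every $p$. Then $\Psi\to\infty$, and Theorem 1 applies.

## V. Examples and Comparisons

### A. Identical Sources

**Corollary 1.** *Let $\lambda_i=\lambda/M$ and $M\to\infty$.*

*(i) If $\lambda<b$ is fixed, then $\Delta^*\to\Gamma(\lambda)$.*

*(ii) If $\lambda=b+y/\sqrt M$ with $y\in\mathbb R$ fixed, then*
$$\frac{\Delta^*}M\to\min\left\{b\Big(\frac{x^2}2+\frac{D^2}{24}\Big):\ D>0,\ \ x\ge\frac D2,\ \ b^2x\ge y+\frac{\kappa\bar b}D\right\}.\tag{32}$$
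*In particular, $\Delta^*\sim\kappa\bar bM/(3b)$ when $\lambda=b$.*

*(iii) If $\lambda>b$ is fixed, then $\Delta^*\sim(1-b/\lambda)^2M^2/(2b)$.*

*Proof.* Part (i) is Theorem 2. In part (iii), the equation $R(p_0)=b$ gives $h_i=M/b-M/\lambda$, $\Psi_0=bh_i^2/2$ and $p_0=O(M^2)$. Hence $p_0^{2/3}=o(\Psi_0)$, and the argument of Case 1 gives $\Delta^*\sim\Psi_0$.

For part (ii), formula (11) with a single type $h$ reads
$$\bar b\,\frac{\varphi_m(D)}D=\frac{bD^2}{24}+\frac b2\big((D/2-h)^+\big)^2.$$
Put $p=\pi M^{3/2}$ and use $h_i=p\lambda_i-p^2\lambda_i^3/2+O(p^3\lambda_i^5)$. Uniformly for bounded $\pi$,
$$\frac{f(p)}M\to\pi y-\frac{\pi^2b^3}2+\inf_{D>0}\left\{\frac{\pi\kappa\bar b}D+\frac{bD^2}{24}+\frac b2\big((D/2-\pi b)^+\big)^2\right\}.$$
Concavity of $H$ and (16) show that $f(p)<0$ when $\pi$ exceeds a large constant. The limit is the Lagrange dual function of the strictly feasible convex program (32), with multiplier $\pi$ on the last constraint. Strong duality and Theorem 1 give (32). For $y=0$, the minimum is at $x=D/2$ and $D^2=2\kappa\bar b/b^2$. ∎

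In (32), $D\sqrt M$ is the length of a sleep period and $x\sqrt M$ is the mean length of a stale period. The last constraint says that the energy saved by merging updates must pay for the excess load and the wake-ups.

For example, take the powers used in [4], namely $P_{\rm B}=1$, $P_{\rm I}=P_{\rm W}=0.5$ and $P_{\rm S}=0$, with $\theta=1$ and a budget of $0.5$. The optimal sum AoS is bounded in $M$ for $\lambda<0.5$. It is asymptotic to $M/6$ for $\lambda=0.5$, and to $M^2/4$ for $\lambda=1$.

### B. Finite Buffers and the N-policy

The strategies LCFS-S and LCFS-W of [4] store at most one and two packets, respectively.

**Proposition 3.**

*(i) Fix $\lambda$ and $K$, and let $\lambda_{\max}\to0$. Every policy that stores at most $K$ packets has $\bar\Delta=\Omega(\lambda_{\max}^{-2})$, whatever its power.*

*(ii) For every $\rho>0$ there are $0<\lambda<b<1$ such that the following holds for all sufficiently small $\lambda_{\max}$. Every finite mixture of N-policies that meets the budget has $\bar\Delta\ge\rho\Delta^*$, whatever its idling rule and packet management.*

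*Proof.* (i) With probability bounded away from zero, a given unit interval contains exactly $K+1$ updates, from distinct sources, and no ring of the service clock. One of these sources then loses its newest packet and stays stale until its next update. After the interval, this produces an expected AoS area of at least $\lambda_{\max}^{-2}$. The areas obtained from different unit intervals do not overlap.

(ii) Fix a small $\varepsilon>0$, take $\lambda$ much smaller than $\varepsilon$, and put $b=\lambda+\kappa\lambda/(1+\varepsilon)$. In this part, constants depend only on $\theta,\kappa,c$.

Replace (26) by the rule that starts waking $2\varepsilon/\lambda$ after the first ticket. The mean off period is at least $(1+2\varepsilon)/\lambda$, so the budget is met. Identity (28) still holds, and its right side is $O(\varepsilon^2/\lambda^2)$. Hence $\Delta^*=O(\varepsilon^2/\lambda)$.

Now consider a mixture of N-policies that meets the budget. We may assume $\bar\Delta\le1/\lambda$. By (7), its fraction of useful time is $\lambda-o(1)$ as $\lambda_{\max}\to0$. Its wake-up rate is therefore at most $\lambda/(1+\varepsilon)+o(1)$, and it sleeps a fraction $1-O(\lambda)$ of the time.

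A sleep period with parameter $N$ has mean length $N/\lambda$. During it, the source that updates first accumulates an expected area of at least $N(N-1)/(2\lambda^2)\ge(N-1)/\lambda^2$. Thus
$$\bar\Delta\ge\frac1\lambda\Big(1-O(\lambda)-\frac1{1+\varepsilon}\Big)-o(1)\ge\frac\varepsilon{3\lambda}.$$
The ratio $\bar\Delta/\Delta^*$ is therefore $\Omega(1/\varepsilon)$. ∎

For identical sources with $\lambda<b$, part (i) shows that LCFS-S and LCFS-W have sum AoS $\Omega(M^2)$, while the optimum is bounded.

## VI. Conclusion

For a fixed exponential server and a fixed power budget, we determined the optimal sum AoS of Poisson sources asymptotically in two settings: whenever it is large, and when many small sources have a total load below the budget. In the second setting, the server should wake according to the ages of the pending updates as well as their number. Near the critical load, it should serve by due date around periodic sleep. For many identical sources above that load, it suffices to hold each stale source for a fixed time.

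Open questions include the exact optimum for a few dominant sources, weighted sums of AoS, and budgets that approach the busy power.

## Appendix A: Proof of Lemma 3

Increase $\alpha$ if necessary so that $\xi=1-\sqrt\alpha\le\min\{1/2,1/(2\theta)\}$, and put $y=1/(1-\xi)$.

Suppose that $Z(t)>x$. The queue last became nonempty in $(t-x-k-1,\,t-x-k]$ for some integer $k\ge0$. Let $\Theta_k$ be the time from $t-x-k+w$ to the next ring of the wake-up clock. The server is busy throughout $(t-x-k+w+\Theta_k,\,t]$. The number $K_k$ of service rings in this interval is thus less than $N_k=N((t-x-k-1,\,t-x])$.

The tickets and the two clocks are independent, and $\mathbb Ee^{\xi\Theta_k}\le2$. Hence
$$\Pr(N_k>K_k)\le\mathbb E\,y^{N_k-K_k}\le2\exp\{\xi(1-\xi)(k+1)+2\xi\sigma-\xi(x+k-w)\}.$$
Summing over $k$ gives the tail bound in (9). It follows that $\mathbb EZ(t)^2\le(w+2\sigma+C)^2$.

Tickets depart at rate at most one, and a ticket that departs at time $s$ has sojourn time $Z(s-)$. So the sum in (2) satisfies $\mathbb E\sum_jZ_j^2\le t\sup_s\mathbb EZ(s)^2+O_t(1)$, where the tail bound controls the departures after $t$. Minkowski's inequality in (2) gives the rest of (9).

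Under the hold-off policy, the tickets of source $i$ form a stationary renewal process. Its spacings are $h_i$ plus an exponential time of mean $1/\lambda_i$. The mean residual spacing never exceeds $1/r_i$. By Wald's identity, the expected number $U_i(x)$ of tickets within time $x$ after a ticket is at most $r_ix$.

The $k$th factorial moment of the count in $J$ is therefore
$$k!\,r_i\int_0^{|J|}U_i^{*(k-1)}(x)\,\mathrm dx\le(r_i|J|)^k.$$
Expanding $y^N$ in factorial moments and multiplying over the independent sources gives (8). Finally, $\Delta_0=F(p)$, the ticket rate is $R(p)$, and the wake-up rate is at most $1/w$. This proves (10). ∎

## Appendix B: Proof of Lemma 4

**(i)** By (12), $\ell(a)>0$. Together with $Q(a)\le ba$, this gives $L-t_0>\max\{a,D\}$. The function $\ell$ vanishes exactly from $L-t_0$ onward. The pointwise claims now follow from (13).

For $s\in[-t_0,0)$, we have $s(d,h)\le s$ if and only if $d\le s+\min\{h,\eta(s)\}$. The mass of such jobs with $d\in\mathcal W$ is
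$$b(s+t_0)+Q(\eta(s))=s+t_0.$$
For $0\le d\le L-t_0$, the jobs served after the gap with due date at most $d$ have mass
$$bd-Q(\min\{d,a\})=d+\ell(d)-D.$$
The appointments therefore have unit density on both sides of the gap, and these two pieces carry the whole mass $bL$.

The jobs served after the gap cost $\frac12\int\ell^2(1+\ell')=\frac12\int\ell^2-D^3/6$.

For a job served before the gap, write its cost as $\int_s^d(d-t)\,\mathrm dt$, and integrate over the jobs first. A time $t<0$ contributes $Q_2(\eta(t))$. The substitution $x=\eta(t)$ turns the total over $t<0$ into $\int_0^aQ_2S/\bar b$. The times $t>0$ contribute
$$\int\frac{\min\{h,a\}^3}6\,m(\mathrm dh)=\int_0^a\frac{x^2}2S(x)\,\mathrm dx.$$
These terms add up to (11).

**(ii)** For $s\le0$, put $u(s)=\int_{-\infty}^s\eta$. For $s\ge D$, let $d(s)$ be the largest $d\ge0$ with $d+\ell(d)=s$, and put $u(s)=\int_s^\infty(s'-d(s'))\,\mathrm ds'$. The stated properties of $u$ follow from $0\le\eta\le a$ and $0\le\ell\le D$.

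The function $s\mapsto\frac12(s-d)^2+u(s)$ has derivative $s+\eta(s)-d$ before the gap and $d(s)-d$ after it. It is thus convex on each side. Before the gap, service is possible only if $d\le h$, and the constrained minimum is at $\max\{e(d),d-h\}$. After the gap, for $d\ge0$, the minimum is at $d+\ell(d)$.

To compare the two sides, let $\psi_+(d)$ be the minimum over $s\ge D$. For $d\ge0$ we have $\psi_+'=-\ell$, and $\psi_+$ vanishes for large $d$. So $\psi_+(a)=\ell(a)^2/(2\bar b)$. Also $u(0)=Q_2(a)/\bar b$. The function
$$\tfrac12d^2+u(0)-\psi_+(d)=u(0)+\max_{s\ge D}\{sd-\tfrac12s^2-u(s)\}$$
is increasing in $d$, and it vanishes at $d=a$ by (12).

If $d\le\min\{a,h\}$, then $s=0$ is feasible and is at least as good as any time after the gap. If $d>a$, the unconstrained best time before the gap is $s=0$, and it is worse than $d+\ell(d)$. If $d>h$, no time before the gap is feasible. In every case, (13) attains the minimum.

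Identity (14) and the bound on $\psi$ now follow from (i). For $d<d'$, the appointment of $(d',h)$ is feasible for $(d,h)$, so
$$\psi(d,h)\le\psi(d',h)+L(d'-d)+\tfrac12(d'-d)^2.$$
Subdividing $[d,d']$ removes the last term, which proves the monotonicity.

**(iii)** The choice $a=0$ in (11) gives the upper bound. If all the mass is at $h=\infty$, then $a=D/2$ and (11) equals $bD^3/(24\bar b)$. Let $u,\psi$ be the functions for that case, so that $\psi(d,\infty)\le\frac12(s-d)^2+u(s)$ for every $s$.

Insert the appointments of an arbitrary $m$ and integrate. By (i), these appointments avoid the gap and have density at most one. Identity (14) then gives the lower bound. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] J. Zhong, R. D. Yates, and E. Soljanin, "Two freshness metrics for local cache refresh," in *Proc. IEEE ISIT*, 2018.

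[3] J. Cho and H. Garcia-Molina, "Synchronizing a database to improve freshness," in *Proc. ACM SIGMOD*, 2000.

[4] J. Gong and J. Huang, "Age-energy analysis in multi-source systems with wake-up control and packet management," arXiv:2505.16073, 2025.

[5] J. Huang and J. Gong, "Age-energy trade-off in status update system with wake-up control," arXiv:2305.07221, 2023.

[6] J. Xu, X. Wu, Q. Huang, and P. Sun, "How should the server sleep? Age-energy tradeoff in sleep-wake server systems," arXiv:2204.12020, 2022.

[7] H. Tang, J. Wang, Z. Tang, and J. Song, "Scheduling to minimize age of synchronization in wireless broadcast networks with random updates," *IEEE Trans. Wireless Commun.*, vol. 19, no. 6, 2020.

[8] Q. Zhang, H. Tang, and J. Wang, "Minimizing the age of synchronization in power-constrained wireless networks with unreliable time-varying channels," in *Proc. IEEE INFOCOM Workshops*, 2020.

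[9] Y. He, Y. Chen, J. Wang, and J. Song, "Age of synchronization minimization in wireless networks with random updates and time-varying timeliness requirement," arXiv:2410.04281, 2024.

[10] D. P. Heyman, "Optimal operating policies for M/G/1 queuing systems," *Oper. Res.*, vol. 16, no. 2, 1968.

[11] C. E. Bell, "Characterization and computation of optimal policies for operating an M/G/1 queuing system with removable server," *Oper. Res.*, vol. 19, no. 1, 1971.

[12] Q.-M. He, J. H. Bookbinder, and Q. Cai, "Optimal policies for stochastic clearing systems with time-dependent delay penalties," *Naval Res. Logist.*, 2020, doi:10.1002/nav.21931.

[13] B. Wei, S. Çetinkaya, and D. B. H. Cline, "Stochastic clearing systems with multiple input processes," preprint.

[14] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Oper. Res.*, vol. 33, no. 5, 1985.

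[15] L. S. Shapley, "Complements and substitutes in the optimal assignment problem," *Naval Res. Logist. Quart.*, vol. 9, no. 1, 1962.

[16] Y. S. Chow, H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.
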